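\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\G{\mathcal{G}}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\db{\mathbf{d}}

\title{Universality of Global Differential Privacy Polytopes\\ with Three Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the polytope of $\e$-differentially private mechanisms with $k$ outputs on databases of $N$ subjects, each holding one of $n\ge2$ values. Our main result is a universality theorem. For each $\e>0$, every polytope defined over $\Q(e^{2\e})$ is affinely isomorphic to a face of this polytope, provided that $N\ge2$, $k\ge3$ and one of $n$, $N$ is large enough. We also determine the privacy levels at which the number of extreme points can change. It is independent of $\e$ if $N=1$ or $k=2$, and for $k=2$ we list all the extreme points. For $N\ge2$ and $k\ge3$ it can change only where $e^\e$ is algebraic, and it does change at any prescribed such $\e$ once $n$ or $N$ is large enough. At that $\e$, the slope of the optimal privacy--utility curve drops discontinuously for a non-empty open set of linear utilities.
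\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits the influence of any one person on the distribution of a published result. When the data and the result take finitely many values, it is expressed by finitely many linear inequalities. The private mechanisms then form a polytope, and the optimal mechanisms for a Bayesian decision problem form one of its faces. A description of the faces would therefore describe the solutions of all such problems at once.

Holohan, Leith and Mason \cite{HLM} took up this programme with the sanitisation of databases $\db\in D^N$ in mind. They treated the \emph{local} polytope, in which the mechanism sees a single subject, and characterised its extreme points with one, two or $|D|$ non-zero columns. We study the \emph{global} polytope, in which the mechanism sees the whole database, and ask how much of the simple local structure survives.

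The local case has received most of the attention. Staircase mechanisms were introduced in \cite{KOV}, and further structural results appear in \cite{PAJL,NPL}. The $(0,\delta)$ variant with two or three inputs is solved in \cite{RVKS}. In the global setting, tight constraints were used to prove the optimality of the geometric mechanism for counts \cite{GRS}, and to rule out universally optimal mechanisms for other queries \cite{BN}. When the number of outputs is unrestricted, optimal mechanisms can be assembled from extreme posterior beliefs \cite{SY,FMPD}. Extreme points of polytopes of count mechanisms are studied in \cite{KL}. To our knowledge, earlier work does not determine which polytopes occur as faces, or at which values of $\e$ the structure changes.

We show that the boundary lies at two subjects and three outputs. Throughout, privacy is pure ($\delta=0$), $\e>0$ and $n=|D|\ge2$.
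\begin{itemize}
\item With two outputs, every extreme point either is constant or adds geometric noise to an integer statistic of sensitivity one and applies a threshold. The statistics that occur do not depend on $\e$ (Theorem~\ref{th:two}). With one subject, the extreme points are again indexed by a set that does not depend on $\e$ (Proposition~\ref{pr:one}).
\item With at least two subjects and three outputs, any given polytope over $\Q(e^{2\e})$ occurs as a face once $n$ or $N$ is large enough (Theorem~\ref{th:main}). This covers two subjects with a large alphabet, and also many subjects with one bit each.
\item In this second range, any given $\e$ with $e^\e$ algebraic is a transition point once $n$ or $N$ is large enough. The number of extreme points changes there, and the marginal utility of the privacy budget jumps downwards for an open set of decision problems. Neither can happen with one subject, with two outputs, or when $e^\e$ is transcendental (Theorem~\ref{th:critical}).
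\end{itemize}

The closest precedent we know for Theorem~\ref{th:main} is the theorem of De Loera and Onn \cite{DO} that every rational polytope is a three-way transportation polytope. Our proof borrows the classical idea of von Staudt, which also underlies Mn\"ev's universality theorem \cite{Mnev}, of doing arithmetic with points and lines while controlling their order. The new step is a family of three-output mechanisms, indexed by configurations of points in the plane, whose tight constraints record the order of the points in four fixed directions.

Section~\ref{sc:not} fixes notation. Section~\ref{sc:pre} converts linear systems into planar configurations, and configurations into mechanisms. The main results are proved in Section~\ref{sc:main}. Their scope is discussed in Section~\ref{sc:disc}, and Section~\ref{sc:conc} lists some open questions.

\section{Notation and Background}\label{sc:not}

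We write $[m]=\{1,\dots,m\}$, and we always put
\[
t=e^\e>1,\qquad \lambda=t^2 .
\]

\subsection{Polytopes}

Polytopes are assumed to be non-empty. A polytope is \emph{defined over} a subfield of $\R$ if it is the solution set of finitely many linear inequalities with coefficients in that field. We use the following standard facts \cite{Gru}. Requiring some of the defining inequalities to be tight gives a face. A face of a face is a face, as is an intersection of faces. If an affine map sends one polytope into another, the preimage of a face is a face. The linear functionals that are maximised only at a given extreme point form a non-empty open set.

\subsection{Differential Privacy}

Let $D=[n]$ with $n\ge2$. We regard $D^N$ as a graph in which two databases are \emph{neighbours} if they differ in exactly one entry. A mechanism with $k\ge2$ outputs is a matrix $A$ with one row $A(\db)=(A_1(\db),\dots,A_k(\db))$ for each database.

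\begin{definition}
The \emph{global differential privacy polytope} $\G_t=\G_t(N,n,k)$ consists of the matrices whose rows sum to $1$ and which satisfy
\begin{equation}\label{eq:dp}
A_c(\db)\le tA_c(\db')\qquad\text{for all neighbours }\db,\db'\text{ and all }c\in[k].
\end{equation}
\end{definition}

As in \cite{HLM}, non-negativity is automatic, because $A_c(\db)\le t^2A_c(\db)$. The polytope studied there is $\G_t(1,n,n)$.

A \emph{utility} is a linear functional $U$ of $A$. Every such functional is the expected payoff of a decision problem with $k$ actions and the uniform prior. Its \emph{privacy--utility curve} is
\[
V_U(t)=\max_{A\in\G_t}U(A).
\]
By Cramer's rule, this function is piecewise rational. It has a \emph{concave corner} at $t_0$ if its right derivative there is smaller than its left derivative. It makes no difference whether we differentiate in $t$ or in $\e$.

\begin{example}
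Let three subjects hold one bit each, and let $k=3$. Write $\mathbf e_c$ for the database whose only $1$ is in position $c$, and let $U(A)=\sum_cA_c(\mathbf e_c)$. Comparison with the zero database gives
\[
A_c(\mathbf e_c)\le tA_c(\mathbf 0),\qquad 1-A_c(\mathbf e_c)\ge(1-A_c(\mathbf 0))/t .
\]
Hence $V_U(t)\le V:=\min\{t,\,3-2/t\}$. Equality is attained by setting $A_c(\mathbf e_c)=V/3$, dividing the rest of that row equally, and making all other rows uniform. The slope therefore falls from $1$ to $1/2$ at $t=2$.
\end{example}

\section{Preliminary results}\label{sc:pre}

\subsection{Linear systems}

An \emph{elementary system} has unknowns $v_1,\dots,v_d\ge0$. Its equations are $v_1=1$ and finitely many equations of the form
\begin{equation}\label{eq:elem}
v_a+\kappa v_b=v_c,\qquad a,b,c\text{ distinct},\quad\kappa\in\{1,\lambda\}.
\end{equation}
Here $\lambda$ is treated as a symbol, so that the system makes sense for every $t$.

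\begin{lemma}\label{lm:elem}
For fixed $t$, every polytope defined over $\Q(\lambda)$ is affinely isomorphic to the solution set of an elementary system.
\end{lemma}

\begin{proof}
Translate the polytope into the non-negative orthant by an integer vector, add slack variables and clear denominators. Write constants as multiples of $v_1$, and move negative terms to the other side. Each equation now equates two sums of terms $\lambda^rv_a$ with $r\ge0$.

With new unknowns $w,w'$, the equations $w+v_1=w'$ and $w+w'=v_1$ force $w=0$. Using $w$, equations of the form \eqref{eq:elem} can copy an unknown, multiply it by $\lambda$, add two unknowns, or equate two unknowns. Copies keep the three indices distinct. We compute both sides of each original equation in this way and equate them. The new unknowns are non-negative affine functions of the old ones.
\end{proof}

\subsection{Planar configurations}

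A \emph{configuration} is a list $p=(p_1,\dots,p_m)$ of points of the $(x,y)$-plane, with repetitions allowed. We compare the points by means of the four linear \emph{forms}
\[
x,\qquad y,\qquad x+y,\qquad x+\lambda y .
\]

\begin{definition}
The \emph{pattern} $\sigma$ of a configuration records the sign of $\varphi(p_j-p_i)$ for all $i,j$ and each form $\varphi$. Its \emph{ties} are the equations $\varphi(p_i)=\varphi(p_j)$ for which the recorded sign is zero. A configuration \emph{obeys} $\sigma$ if each of its signs is either zero or equal to the recorded sign.
\end{definition}

A pattern is only a list of signs. Thus a pattern obtained at one value of $t$ can be imposed at another.

\begin{lemma}\label{lm:plane}
Suppose that an elementary system has a non-empty bounded solution set $Q$ at $t=t_0$. Then there is an injective affine map $v\mapsto p(v)$ from $Q$ to configurations of $m\ge4$ points in $[0,1]^2$, with $p_1(v)=(0,0)$ and $p_2(v)=(1,1)$, and there is $v^\circ\in Q$ such that the pattern $\sigma$ of $p(v^\circ)$ has the following properties.
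\begin{enumerate}
\item[(i)] At $t_0$, the configurations that obey $\sigma$ and have $p_1\ne p_2$ are exactly the configurations $\tau+\rho\,p(v)$ with $\tau\in\R^2$, $\rho>0$ and $v\in Q$.
\item[(ii)] At any $t>1$, a configuration satisfying the ties of $\sigma$ has $p_2-p_1=(\rho,\rho)$ for some $\rho$. If $\rho\ne0$, then the equations of the system have a solution at that $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Moving points.} Choose a dyadic rational $o_a\in(0,\frac18)$ for each unknown. Choose a separate dyadic height $\omega\in(\frac14,\frac12)$ for each unknown and for each equation \eqref{eq:elem}. Let $\eta=2^{-r_1}$, where $r_1$ is fixed below. The unknown $v_a$ is represented by the \emph{anchor} $(o_a+\eta v_a,\omega)$. The equation \eqref{eq:elem} is represented by the four points
\begin{align*}
P_1&=(o_b+\eta v_b,\ \omega), & P_2&=(0,\ \omega+o_b+\eta v_b),\\
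P_3&=(o_a+\eta v_a,\ \omega+o_b+\eta v_b), & P_4&=\bigl(o_c+\eta v_c,\ \omega+o_b+(o_a-o_c)/\kappa\bigr).
\end{align*}
The form $x+y$ agrees on $P_1$ and $P_2$, the form $y$ agrees on $P_2$ and $P_3$, and
\begin{equation}\label{eq:gadget}
(x+\kappa y)(P_3-P_4)=\eta(v_a+\kappa v_b-v_c).
\end{equation}
The \emph{rest position} $\bar P$ of a moving point $P$ is obtained by putting $\eta=0$. For every form $\varphi$ we have $\varphi(P)\ge\varphi(\bar P)$ on $Q$.

We choose the $o_a$ and the heights so that
\begin{equation}\label{eq:generic}
\varphi(\bar P)=\varphi(\bar P')\quad\Longrightarrow\quad\varphi(P)=\varphi(P')\text{ throughout }Q
\end{equation}
for all moving points $P,P'$ and all forms $\varphi$. This only requires us to avoid finitely many hyperplanes, as we now check. For $\varphi=x$, it is enough that the $o_a$ are distinct. For the other forms, points with different height parameters are generically separated. Within one equation, consecutive rest positions are distinct, so they agree only in the form already listed. The remaining differences are
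\begin{gather*}
\bar P_3-\bar P_1=(o_a-o_b,\ o_b),\qquad \bar P_4-\bar P_2=\bigl(o_c,\ (o_a-o_c)/\kappa\bigr),\\
\bar P_4-\bar P_1=\bigl(o_c-o_b,\ o_b+(o_a-o_c)/\kappa\bigr).
\end{gather*}
In each of these, the two coordinates are linearly independent functions of $(o_a,o_b,o_c)$. Hence generically no form vanishes on them.

\emph{Fixed points.} Include the four corners of the unit square and all the rest positions. If $(\alpha,0)$ and $(\beta,0)$ are present and $\alpha<\beta$, a \emph{bisection} adds the points
\[
(\gamma,0),\quad(\alpha,\gamma-\alpha),\quad(\gamma,\gamma-\alpha),\qquad\text{where }\gamma=(\alpha+\beta)/2 .
\]
By repeated bisection, add $(\alpha,0)$ for every dyadic number $\alpha$ that is a coordinate of a rest position. Add each $(0,\alpha)$ as well. Choose $r_0\ge3$ with $2^{r_0}o_1\in\Z$, and add $(o_1+2^{-r_0},0)$ by bisections. Finally, add a \emph{tail} of bisections producing $(o_1+2^{-r},0)$ for $r_0<r\le r_1$.

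\emph{Choice of $r_1$.} We claim that for large $r_1$, no difference $\varphi(p_j(v)-p_i(v))$ takes both a positive and a negative value on $Q$. This is trivial for two fixed points. For two moving points it follows from \eqref{eq:generic} and the boundedness of $Q$.

It remains to compare a fixed point $R$ with a moving point $P$ for which $\varphi(P)$ is not constant on $Q$. If $\varphi(R)=\varphi(\bar P)$, then $\varphi(P)\ge\varphi(R)$ throughout $Q$. Otherwise we need a lower bound on $|\varphi(R)-\varphi(\bar P)|$ that does not depend on $r_1$. The tail, if continued for ever, converges to $(o_1,0)$, so it suffices that $\varphi(\bar P)\ne\varphi(o_1,0)$. For $\varphi=x$ we have $\varphi(\bar P)=o_a$ with $a\ne1$, since $v_1$ is constant. For the other forms, $\varphi(\bar P)>\frac18>\varphi(o_1,0)$. This proves the claim. For large $r_1$, all the points also lie in the unit square.

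Take $v^\circ$ in the relative interior of $Q$. An affine function that does not change sign on $Q$ and vanishes at $v^\circ$ vanishes on all of $Q$. Hence every $p(v)$ obeys $\sigma$, and so does every $\tau+\rho\,p(v)$ with $\rho>0$.

\emph{Reconstruction.} Consider a configuration that satisfies the ties of $\sigma$ at some $t>1$. The ties among the four corners make them an axis-parallel square, so $p_2-p_1=(\rho,\rho)$. If $\rho\ne0$, translate and divide by $\rho$ to obtain the unit square.

In a bisection, the ties in $x$ and $y$ force the new points to have the form $(\gamma,0)$, $(\alpha,\zeta)$, $(\gamma,\zeta)$. The ties in $x+y$ give $\alpha+\zeta=\gamma$ and $\gamma+\zeta=\beta$. So the new points are in their intended positions. The same then follows for the points $(0,\alpha)$ and for the rest positions of the anchors, $P_1$, $P_2$ and $P_3$. The point $\bar P_4$ is tied to $(o_c,0)$ in $x$ and to $\bar P_3$ in $x+\kappa y$. It is therefore given by its formula, with the current value of $\kappa$.

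Define $v_a$ from the $x$-coordinate of its anchor. The tie with $(o_1+\eta,0)$ gives $v_1=1$. Every moving point is tied in $x$ to an anchor or to the origin. The anchors, $P_1$ and $P_4$ are tied in $y$ to their rest positions. The ties between $P_1$, $P_2$ and $P_3$ then determine $P_2$ and $P_3$. Thus all the moving points are given by their formulas, and the tie between $P_3$ and $P_4$ gives \eqref{eq:elem}, by \eqref{eq:gadget}. This proves (ii).

If the configuration obeys $\sigma$ at $t_0$ and $p_1\ne p_2$, then $\rho>0$. Comparing each anchor with its rest position gives $v_a\ge0$. So $v\in Q$, which completes (i).
\end{proof}

\subsection{Labelling the databases}

The next definition lets us treat large alphabets and large databases together.

\begin{definition}
An \emph{$m$-labelling} of a graph gives each vertex a \emph{side} in $\{1,2\}$ and an \emph{index} in $[m]$, so that:
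\begin{enumerate}
\item[(L1)] every vertex has neighbours of all indices on the other side;
\item[(L2)] for all $i,j$, the bipartite graph between the side-$1$ vertices of index $i$ and the side-$2$ vertices of index $j$ is connected.
\end{enumerate}
It is \emph{sparse} if neighbours on the same side always have the same index.
\end{definition}

If $n\ge2m$, any surjection $D\to\{1,2\}\times[m]$ is an $m$-labelling of the complete graph $D$. For small $n$ we use the Lov\'asz local lemma \cite{AS}. It states that finitely many events can be avoided simultaneously if each has probability at most $q$, each is independent of the collection of all but at most $\Delta$ of the others, and $eq(\Delta+1)\le1$.

\begin{lemma}\label{lm:label}
For $m\ge3$ there is $L_0(m)$, bounded by a polynomial in $m$, such that $D^L$ has a sparse $m$-labelling for all $L\ge L_0(m)$ and all $n\ge2$.
\end{lemma}

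\begin{proof}
We begin with the cube $\{0,1\}^L$. Put the even vertices on side $1$ and the odd vertices on side $2$, and choose the indices independently and uniformly. There are two sorts of bad event.
\begin{itemize}
\item A given vertex $u$ has no neighbour of a given index.
\item Given $i,j$ and even vertices $u,w$ at distance $\ell\in\{2,4\}$, no path of length $\ell+2$ from $u$ to $w$ has interior indices $j,i,\dots,i,j$.
\end{itemize}
For the second sort, flip a coordinate in which $u$ and $w$ agree, follow a fixed shortest route, and flip that coordinate back. This gives at least $L-4$ paths with disjoint interiors of at most five vertices. So every bad event has probability at most $\exp(-(L-4)/m^5)$. Each event depends only on indices within distance $5$ of $u$, so we may take $\Delta=2m^2(L+1)^{14}$. The local lemma applies once $L$ exceeds a polynomial in $m$.

Fix indices for which no bad event occurs. Then (L1) holds. Any two odd vertices are joined by a sequence of jumps of length $2$, and every odd vertex has a neighbour of index $i$. Hence any two even vertices of index $i$ are joined by jumps of length at most $4$ through even vertices of index $i$. Each jump can be replaced by a path with alternating indices $i$ and $j$. Together with (L1), this gives (L2).

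Each of the connected graphs in (L2) has an edge in every coordinate direction. Otherwise it lies in a facet of the cube. Applying (L1) to the odd vertices of the opposite facet shows that all even vertices of the first facet have index $i$. An odd vertex of the first facet then sees at most two indices, contrary to (L1).

For general $D$, pull the labelling back along a surjection $D\to\{0,1\}$ applied to each coordinate. The result is sparse and satisfies (L1). For (L2), join the images of two given vertices by a walk that uses every direction. Lift this walk from the first vertex, choosing the required final value of each coordinate at its last flip.
\end{proof}

\subsection{Tight constraints}

For a point $p_i=(x_i,y_i)$, put
\[
X_i=x_i,\qquad Y_i=ty_i,\qquad f_i=tX_i+Y_i,\qquad g_i=X_i+tY_i .
\]
These are positive multiples of the four forms. Define
\[
\mu_{ij}=\min\{tX_i,\ tX_j,\ f_j-Y_i\},\qquad \nu_{ij}=\min\{tY_i,\ tY_j,\ g_j-X_i\}.
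\]
The \emph{table} of $p$ has rows $0,1,\dots,m$ and columns $(j,1)$ and $(j,2)$ for $j\in[m]$. Each cell holds a vector in $\R^3$, in which $*$ denotes the number that makes the sum equal to $1$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 &\text{column }(j,1)&\text{column }(j,2)\\\hline
\text{row }0&(X_j,\ *,\ t(1-f_j))&(*,\ Y_j,\ t(1-g_j))\\
\text{row }i\ge1&(\mu_{ij},\ Y_i,\ *)&(X_i,\ \nu_{ij},\ *)
\end{array}
\]
There are thus four \emph{kinds} of cell. The \emph{core} is the subtable with rows $0,1,2$ and with $j\in\{1,2\}$. It depends only on $p_1$ and $p_2$.

By the constraints of the table we mean the inequalities \eqref{eq:dp} between cells in a common row or column. Some of them say exactly that $\mu_{ij}$ is at most one of its three terms:
\begin{itemize}
\item $\mu_{ij}\le tX_i$ compares first coordinates within row $i$;
\item $\mu_{ij}\le tX_j$ compares first coordinates of rows $i$ and $0$;
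\item $t(1-f_j)\le t(1-\mu_{ij}-Y_i)$ compares third coordinates of rows $0$ and $i$.
\end{itemize}
We call these constraints, and their counterparts for $\nu_{ij}$, \emph{structural}. They hold for every $p$. The next lemma controls the others. We call $p$ \emph{framed} if $X_1\le X_i\le X_2$ and $Y_1\le Y_i\le Y_2$ for all $i$.

\begin{lemma}\label{lm:core}
Let $p$ be framed.
\begin{enumerate}
\item[(i)] If the constraints between cells of different kinds hold in the core, then they hold in the whole table.
\item[(ii)] If the constraints between cells of the same kind hold in the core, then \eqref{eq:dp} holds between any two cells of the same kind. This remains true if the cells come from two framed configurations with the same $p_1$ and $p_2$.
\item[(iii)] All the constraints hold if $X_1,Y_1,X_2,Y_2$ are close enough to $1/(t+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, it is enough to describe the columns $(j,1)$. The starred entry in row $0$ is $1-t+(t^2-1)X_j+tY_j$. So each entry in row $0$ is monotone in $p_j$, and its extreme values occur at $j=1$ and $j=2$. In the other rows, the third entry is
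\[
z_{ij}=1-\min\{f_i,\ tX_j+Y_i,\ f_j\},
\]
and we have
\begin{equation}\label{eq:ranges}
\mu_{21}\le\mu_{ij}\le\mu_{22},\qquad Y_1\le Y_i\le Y_2,\qquad z_{22}\le z_{ij}\le z_{21}=z_{12}.
\end{equation}
Both ends of each of these ranges occur in a single row or column of the core. This proves (ii).

For (i), we go through the constraints that are not structural. In row $0$, the two column indices can be moved independently to their worst values in $\{1,2\}$. In row $i\ge1$, the constraints are $X_i\le t\mu_{ij}$, its counterpart for $\nu$, and the two comparisons of third entries. By \eqref{eq:ranges}, their worst cases all occur in row $2$ of the core.

Between rows $i$ and $0$ of column $(j,1)$, the constraint $X_j\le t\mu_{ij}$ follows from the core constraint $X_2\le t\mu_{21}$. The two comparisons of second entries involve a function of $i$ and a function of $j$, so their worst cases have $i,j\in\{1,2\}$. Finally, the worst case of $z_{ij}\le t^2(1-f_j)$ is $(i,j)=(1,2)$.

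For (iii), suppose that all $X_i$ and $Y_i$ equal $1/(t+2)$. Then the cells are $(t,1,1)$, $(1,t,1)$ and $(1,1,t)$, divided by $t+2$. Every constraint that is not structural is strict here, and so it holds nearby.
\end{proof}

For the rest of this section we work on a database graph $H\times H'$, in one of two cases:
\begin{enumerate}
\item[(A)] $H=H'=D$, with $n\ge2m$ and an $m$-labelling of each factor;
\item[(B)] $H=D^L$ and $H'=D^{L'}$, with a sparse $m$-labelling of each factor.
\end{enumerate}
Assign $u\in H$ to row $0$ if it is on side $1$, and to row $i$ if it is on side $2$ with index $i$. Assign $w\in H'$ to column $(j,c)$ if it has index $j$ and side $c$. Let $A^p(u,w)$ be the corresponding cell of the table of $p$.

In case (A), the conditions \eqref{eq:dp} for $A^p$ are all the constraints of the table. In case (B), they are the constraints between cells of different kinds, together with non-negativity, which those constraints imply. In both cases Lemma~\ref{lm:core} gives:
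\begin{equation}\label{eq:frame}
\text{for framed $p$, whether $A^p\in\G_t$ depends only on $(p_1,p_2)$.}
\end{equation}

Now let $\sigma$ be the pattern of a configuration $p^\circ$ at $t_0$. Let $T$ be the set of structural constraints on the edges of $H\times H'$ whose term attains the minimum for $p^\circ$. We regard $T$ as a set of triples $(\db,\db',c)$, so that it makes sense for every $t$.

\begin{lemma}\label{lm:face}
Let $t>1$ and $k=3$.
\begin{enumerate}
\item[(i)] Suppose that $A$ has unit row sums and satisfies every constraint in $T$ with equality. Then there is a configuration $p$, satisfying the ties of $\sigma$, such that $A=(tX_i,Y_i,*)$ at every database assigned to row $i\ge1$ and column $(i,1)$.
\item[(ii)] The face of $\G_t$ on which $T$ is tight is $\{A^p\in\G_t: p\text{ obeys }\sigma\}$. The map $p\mapsto A^p$ is affine and injective on the configurations that obey $\sigma$.
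\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=t(X_j-X_i)$ and $b=Y_j-Y_i$, so that $a+b=f_j-f_i$. The three terms of $\mu_{ij}$ and of $\mu_{ji}$ are, respectively,
\begin{equation}\label{eq:triple}
tX_i+(0,\ a,\ a+b)\qquad\text{and}\qquad tX_j-(0,\ a,\ a+b).
\end{equation}
Thus the minimal terms of $\mu_{ij}$ identify the smallest members of the triple $(0,a,a+b)$, and those of $\mu_{ji}$ identify the largest. The pairwise differences in the triple have the signs recorded by the forms $x$, $y$ and $x+y$. The same applies to $\nu$, with $x+\lambda y$ in place of $x+y$.

(i) When $i=j$, all three terms are minimal. Fix $u$ in row $i\ge1$. Every edge between columns $(i,1)$ and $(i,2)$ is then tight in coordinates $1$ and $2$. By (L2), there are numbers $X(u)$ and $Y(u)$ such that $A(u,\cdot)$ equals $(tX(u),Y(u),*)$ on column $(i,1)$ and $(X(u),tY(u),*)$ on column $(i,2)$.

Next fix $w$ in column $(i,1)$. Every edge between rows $i$ and $0$ is tight in coordinates $1$ and $3$, and these edges form a connected graph by (L2). Hence $X(u)$ and $Y(u)$ depend only on $i$. This defines $p_i$, and it shows that $A$ agrees with the table in row $0$ of column $(i,1)$. The same argument applies to column $(i,2)$.

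Now take $u$ in row $i\ge1$ and $w$ in any column $(j,1)$. By (L1), $w$ has a neighbour $w'$ in column $(i,2)$, and $u$ has a neighbour $u'$ in row $0$. The constraint $A_2(u,w')\le tA_2(u,w)$ belongs to $T$, so $A_2(u,w)=Y_i$. The three structural constraints for $\mu_{ij}$ on these two edges now read
\begin{equation}\label{eq:three}
A_1(u,w)\le tX_i,\qquad A_1(u,w)\le tX_j,\qquad A_1(u,w)\le f_j-Y_i .
\end{equation}
Those that belong to $T$ hold with equality. So any two terms that are both minimal for $p^\circ$ are equal for $p$. If two members of a triple are equal, then both are smallest or both are largest. By \eqref{eq:triple} and its counterpart for $\nu$, every tie of $\sigma$ therefore holds for $p$.

(ii) If in addition $A\in\G_t$, then all of \eqref{eq:three} hold, and at least one holds with equality. Together with the same argument for $\nu$, this shows that $A=A^p$ and that every term that is minimal for $p^\circ$ is minimal for $p$. So the smallest and largest members of each triple remain smallest and largest. If one member of a triple is less than another, then the first is smallest or the second is largest. Hence no comparison is reversed, and $p$ obeys $\sigma$.

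Conversely, if $p$ obeys $\sigma$, then every term that is minimal for $p^\circ$ is minimal for $p$. So $T$ is tight at $A^p$, and each entry of $A^p$ is a fixed affine function of $p$. The cell in row $i$ and column $(i,1)$ determines $p_i$.
\end{proof}

\noindent\textbf{Note:} The proofs of Lemmas~\ref{lm:plane}(ii) and \ref{lm:face}(i) apply no inequalities to the unknown configuration or matrix. They use only ring operations and division by $2$, $t$ and $\rho$. They therefore remain valid over the ring $\R[s]/(s^2)$ with $t=t_0+s$, provided that $\rho$ is invertible.

\section{Faces and extreme points for given $N$ and $k$}\label{sc:main}

\subsection{One subject}

We begin with an elementary observation, included for contrast. Its change of variables is close to the staircase parametrisation of \cite{KOV}.

\begin{proposition}\label{pr:one}
The extreme points of $\G_t(1,n,k)$ are indexed by a set that does not depend on $t$, and each is an analytic function of $t>1$.
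\end{proposition}

\begin{proof}
There are $k$ extreme points with a single non-zero column. In any other extreme point, the maximum of each column is $t$ times its minimum. For otherwise some non-zero column has no tight constraint, and we can transfer to it a small positive or negative multiple of another non-zero column.

Let $\mathcal L$ be the polytope of triples $(w,b,\theta)$ such that
\[
0\le b_{ic}\le w_c,\qquad\sum_cw_c=1,\qquad\sum_cb_{ic}=\theta\quad(i\in D).
\]
It does not depend on $t$. Choose rows $i_c\ne j_c$ for each column $c$. The formula
\[
A_c(i)=\frac{w_c+(t-1)b_{ic}}{1+(t-1)\theta}
\]
maps the face $\{b_{i_cc}=0,\ b_{j_cc}=w_c\text{ for all }c\}$ of $\mathcal L$ to the face $\{A_c(j_c)=tA_c(i_c)\text{ for all }c\}$ of $\G_t$. With $m_c=\min_iA_c(i)$ and $S=\sum_cm_c$, its inverse is
\[
w_c=m_c/S,\qquad b_{ic}=\frac{A_c(i)-m_c}{(t-1)S}.
\]
The map is thus a projective bijection between these faces, so it matches their extreme points. Neither formula depends on the choice of rows, and the result follows.
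\end{proof}

\subsection{Two outputs}

Let $Z$ be the geometric noise of \cite{GRS}, with $\mathbb P(Z=z)$ proportional to $t^{-|z|}$ for $z\in\Z$. For $j\in\Z$, put
\[
q_j=\mathbb P(j+Z\ge1)=\begin{cases}t^j/(1+t),&j\le0,\\ 1-t^{1-j}/(1+t),&j\ge1.\end{cases}
\]
We call $h:D^N\to\Z$ \emph{rigid} if it satisfies two conditions. First, it changes by at most $1$ along each edge. Second, after deleting the edges on which $h$ is constant, every connected component contains an edge with values $0$ and $1$.

The one-step map $\psi$ in the next proof is known from work on private binary decisions and tests \cite{DMS,AV}.

\begin{theorem}\label{th:two}
The extreme points of $\G_t(N,n,2)$ are the two mechanisms with constant output and the mechanisms $A_1(\db)=q_{h(\db)}$ with $h$ rigid.
\end{theorem}

\begin{proof}
Write $a=A_1$. The mechanisms $a\equiv0$ and $a\equiv1$ are extreme, and every other mechanism has $0<a<1$ everywhere. The constraints amount to
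\[
a(\db)\le\psi(a(\db')),\qquad\psi(a)=\min\{ta,\ 1-(1-a)/t\},
\]
for all ordered pairs of neighbours. The map $\psi$ is an increasing bijection of $(0,1)$ with $\psi(a)>a$. It is affine on each side of $q_0$, and $\psi(q_j)=q_{j+1}$.

Call an edge tight if one of its values is the image of the other under $\psi$. Consider a component of the graph of tight edges, and fix $\db_0$ in it. On this component, $a(\db)=\psi^{j(\db)}(a(\db_0))$ for unique integers $j(\db)$. Suppose that none of its edges has values $q_0$ and $q_1$. Then each $\psi^{j(\db)}$ is affine near $a(\db_0)$. We can therefore move $a(\db_0)$ slightly in either direction, carrying the component with it, and this shows that $A$ is not extreme. So in an extreme point every component has such an edge. It follows that $a(\db)=q_{h(\db)}$ with $h$ rigid.

Conversely, a rigid $h$ gives a private mechanism. On an edge with values $q_0$ and $q_1$, a constraint is tight in each of the two columns, and these two equations determine both values. The other tight edges then determine the rest of the component. Hence the mechanism is extreme.
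\end{proof}

\subsection{At least two subjects and three outputs}

We now come to the main result.

\begin{theorem}\label{th:main}
Let $\e>0$, and let $Q$ be a polytope defined over $\Q(e^{2\e})$. There is $K=K(Q,\e)$ such that $Q$ is affinely isomorphic to a face of $\G_t(N,n,k)$ whenever
\[
N\ge2,\qquad n\ge2,\qquad k\ge3,\qquad\max\{n,N\}\ge K .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:elem}, we may assume that $Q$ is the solution set of an elementary system. Take $m$, $p(\cdot)$ and $\sigma$ from Lemma~\ref{lm:plane}. Every configuration that obeys $\sigma$ is framed. Put $K=\max\{2m,2L_0(m)\}$. Setting all but three columns to zero defines a face, so we may assume that $k=3$.

If $N\ge2L_0(m)$, then Lemma~\ref{lm:label} lets us write $D^N=H\times H'$ as in case (B). Otherwise $n\ge2m$, and we work for the moment on $D^2$, as in case (A). By Lemma~\ref{lm:face}, the set
\[
F=\{A^p\in\G_t:p\text{ obeys }\sigma\}
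\]
is a face, and the map $\pi(A^p)=(p_1,p_2)$ is affine on it.

By Lemma~\ref{lm:core}(iii), a small, suitably translated copy of $p(v^\circ)$ gives a point of $F$ with $p_1\ne p_2$. So the polytope $\pi(F)$ has an extreme point with $p_1\ne p_2$. Write this extreme point as $p_1=\tau$, $p_2=\tau+(\rho,\rho)$, with $\rho>0$. Its preimage $F_0$ is a face.

By Lemma~\ref{lm:plane}(i), every point of $F_0$ has the form $A^{\tau+\rho p(v)}$ with $v\in Q$. At least one of these matrices is private, so by \eqref{eq:frame} all of them are. Therefore
\[
v\longmapsto A^{\tau+\rho p(v)}
\]
is an affine bijection from $Q$ to $F_0$.

It remains to pass from $D^2$ to $D^N$ in case (A). View $D^N$ as a union of copies of $D^2$, one for each value of the last $N-2$ entries. Require the mechanism to lie in $F_0$ on one copy, and to equal a fixed extreme point of $F_0$ on all the others. These requirements define a face. The constraints between different copies hold automatically, by Lemma~\ref{lm:core}(ii). So this face is isomorphic to $F_0$.
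\end{proof}

\begin{corollary}\label{cr:rational}
If $e^\e$ is rational, then the faces of the polytopes $\G_t(2,n,3)$, $n\ge2$, are exactly the rational polytopes, up to affine isomorphism. The same holds for the polytopes $\G_t(N,2,3)$, $N\ge2$.
\end{corollary}

\begin{proof}
All these faces are defined over $\Q$, and Theorem~\ref{th:main} gives the converse.
\end{proof}

\subsection{Dependence on the privacy parameter}

Let $E(t)$ denote the number of extreme points of $\G_t(N,n,k)$.

\begin{theorem}\label{th:critical}
Let $t_0>1$.
\begin{enumerate}
\item[(a)] Suppose that $N=1$, or $k=2$, or $t_0$ is transcendental. Then $E$ is constant near $t_0$, and no curve $V_U$ has a concave corner at $t_0$.
\item[(b)] Suppose that $t_0$ is algebraic. There is $K=K(t_0)$ such that, whenever $N\ge2$, $n\ge2$, $k\ge3$ and $\max\{n,N\}\ge K$:
\begin{itemize}
\item $E(t)>E(t_0)$ for all $t\ne t_0$ sufficiently close to $t_0$;
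\item $V_U$ has a concave corner at $t_0$ for every $U$ in a non-empty open set.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We claim that near $t_0$ the extreme points are the pairwise distinct values of a fixed finite list of analytic functions of $t$. For $N=1$ and for $k=2$, this is Proposition~\ref{pr:one} and Theorem~\ref{th:two}. In general, each extreme point solves a non-singular square subsystem of the constraints. The determinants of these subsystems, the slacks of their solutions, and the differences between their solutions are rational functions over $\Q$. Near a transcendental $t_0$, each such function is either identically zero or of constant non-zero sign. This proves the claim.

So $E$ is locally constant. Also, $V_U$ is locally a maximum of finitely many analytic functions, and so its right derivative is at least its left derivative.

(b) Let $P\in\Z[\lambda]$ be an irreducible polynomial with root $t_0^2$. Write $P=P_+-P_-$, where $P_\pm$ have non-negative coefficients. As in Lemma~\ref{lm:elem}, form an elementary system that computes $P_+(\lambda)$ and $P_-(\lambda)$ and equates them. It has exactly one solution at $t_0$, and its equations imply $P(\lambda)=0$. The proof of Theorem~\ref{th:main} gives an extreme point $A^*$ of $\G_{t_0}$ whose configuration has $\rho>0$. Let $T^*$ be the set of all constraints that are tight at $A^*$. We need two facts.
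\begin{enumerate}
\item[(F1)] For $t\ne t_0$ near $t_0$, no matrix near $A^*$ with unit row sums satisfies all of $T^*$ with equality at $t$.
\item[(F2)] There is no matrix $B$ with zero row sums such that $A^*+sB$ satisfies all of $T^*$ with equality at $t_0+s$, modulo $s^2$.
\end{enumerate}
Suppose that either fails. The equalities force all columns beyond the third to vanish, since $t^2-1$ is invertible. Apply Lemmas~\ref{lm:face}(i) and \ref{lm:plane}(ii), on one copy of $D^2$ in case (A), and use the Note following Lemma~\ref{lm:face} for (F2). In both situations $\rho$ is invertible, so $P(t^2)=0$. For (F1), this contradicts the fact that $P$ has isolated roots. For (F2), it gives $2t_0P'(t_0^2)=0$, whereas $P$ has simple roots.

We also note that, for $t$ near $t_0$,
\begin{equation}\label{eq:close}
\text{each of $\G_t$ and $\G_{t_0}$ lies within distance $O(|t-t_0|)$ of the other.}
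\end{equation}
This follows by mixing with the uniform mechanism, at which all the constraints are strict.

\emph{The number of extreme points.} Suppose that $t_r\to t_0$ with $t_r\ne t_0$ and $E(t_r)\le E(t_0)$. After passing to a subsequence, we can arrange the extreme points of $\G_{t_r}$ into a fixed number of convergent sequences, each with a constant set of tight constraints. By \eqref{eq:close}, the convex hull of their limits is $\G_{t_0}$. Counting shows that each extreme point of $\G_{t_0}$ is the limit of exactly one sequence. Let $A^{(r)}$ be the sequence that converges to $A^*$.

Take a constraint $\gamma=(\db,\db',c)$ in $T^*$. There is a point of $\G_{t_0}$ at which only $\gamma$ is tight. To construct it, let column $c$ equal $\theta t_0$ at $\db$, $\theta$ at $\db'$ and $\theta\sqrt{t_0}$ elsewhere, with $\theta>0$ small, and divide the rest of each row equally. Mixing with this point, we approximate $A^*$ by points at which only $\gamma$ is tight. After a small adjustment, each of those is in turn approximated by points of $\G_{t_r}$ at which $\gamma$ is tight.

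So $A^*$ lies in the convex hull of the limits of those sequences on which $\gamma$ is tight. Since $A^*$ is extreme, it is one of these limits. Thus every $\gamma\in T^*$ is tight at $A^{(r)}$, which contradicts (F1).

\emph{The corner.} Let $U$ be any utility that is maximised on $\G_{t_0}$ only at $A^*$. Such utilities form a non-empty open set. On $\G_{t_0}$, the quantity $U(A^*-A)$ is at least a positive constant times $\|A-A^*\|$. By \eqref{eq:close}, a maximiser $A(s)$ of $U$ on $\G_{t_0+s}$ therefore satisfies $\|A(s)-A^*\|=O(|s|)$. Let $B^\pm$ be subsequential limits of $(A(\pm s)-A^*)/s$ as $s\downarrow0$. Then
\[
V_U'(t_0+)-V_U'(t_0-)=U(B^++B^-).
\]
For $(\db,\db',c)\in T^*$, the feasibility of $A(\pm s)$ gives
\begin{equation}\label{eq:first}
t_0B^\pm_c(\db')-B^\pm_c(\db)\pm A^*_c(\db')\ge0 .
\end{equation}
Adding the two inequalities shows that $B^++B^-$ is a feasible direction at $A^*$ in $\G_{t_0}$. If it were zero, then \eqref{eq:first} would hold with equality throughout, and $B^+$ would contradict (F2). So it is a non-zero feasible direction, and $U(B^++B^-)<0$.
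\end{proof}

\section{Discussion}\label{sc:disc}

\begin{description}
\item[Optimal mechanisms:] Every face is the set of maximisers of some utility. Theorem~\ref{th:main} therefore says that, for a large enough alphabet, the optimal private mechanisms for a decision between three actions about two people can form any rational polytope, up to affine isomorphism. By Theorem~\ref{th:two}, a decision between two actions is always solved optimally by a constant or by a thresholded geometric mechanism.

\item[Size of the construction:] Fix a rational $t$, and let $Q$ be given by a rational system of bit length $\ell$. Then $K$ is bounded by a polynomial in $\ell$. Indeed, repeated doubling in Lemma~\ref{lm:elem} gives polynomially many equations. Condition \eqref{eq:generic} then excludes polynomially many hyperplanes, so dyadic numbers with $O(\log\ell)$ bits suffice. The solutions have size at most $2^{\mathrm{poly}(\ell)}$, and the gaps used in choosing $r_1$ are at least $2^{-\mathrm{poly}(\ell)}$. Hence $r_1$, $m$ and $L_0(m)$ are polynomially bounded.

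\item[The field:] In Theorem~\ref{th:main}, $\Q(e^{2\e})$ cannot be replaced by $\Q(e^\e)$. When $n=2$ the database graph is bipartite. After we multiply the rows on one side by $t$, the coefficients of the variables in every constraint can be taken in $\Q(t^2)$. So any four edge directions of a two-dimensional face have their cross-ratio in $\Q(t^2)$. For transcendental $t$, this excludes an octagon whose edges have slopes $0$, $1$, $t$ and $\infty$.

\item[Choosing $\e$:] Suppose that a designer maximises utility minus a differentiable cost of $\e$. With one subject or two outputs, Theorem~\ref{th:critical}(a) implies that the utility curve is differentiable at any interior optimum, where marginal utility equals marginal cost. At a concave corner, a whole interval of marginal costs makes the same $\e$ locally optimal. The corners in Theorem~\ref{th:critical}(b) do not move when the utility is perturbed slightly.
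\end{description}

\section{Conclusion}\label{sc:conc}

With one subject or two outputs, the extreme points of the differential privacy polytope have a description that does not depend on $\e$. With at least two subjects and three outputs, and with $n$ or $N$ allowed to grow, all polytopes over $\Q(e^{2\e})$ appear as faces, and all algebraic values of $e^\e$ appear as transition points. Our results do not classify the extreme points for fixed small $n$ and $N$ in this second range. We also leave open whether all polytopes over $\Q(e^\e)$ occur when $n\ge3$, and how quickly the number of transition points grows with the size of the database.

\end{document}
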